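# On Fejér monotone sequences in non-Euclidean norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bauschke, Dao and Moursi proved that an asymptotically regular sequence in Euclidean space converges if it is Fejér monotone with respect to a convex set of co-dimension one. We ask how this depends on the norm. Their condition guarantees strong convergence in every uniformly convex space. In $\ell^p$ with $p$ not an integer, we find the exact condition for bounded sets; in finite dimensions, a single line segment can satisfy it. For averaged mappings on $\ell^p$ with $p\neq2$, we show that the difference of two orbits converges in every coordinate where the minimal displacement vector is nonzero.

## 1 Introduction

Our standing assumption is that

$$\boxed{X\text{ is a reflexive, strictly convex real Banach space with the Kadec–Klee property.}}$$

The last condition means that $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. All uniformly convex spaces qualify. Let $C$ be a nonempty closed convex subset of $X$, and set

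$$\operatorname{codim}C:=\dim\big(X/\operatorname{span}(C-C)\big),$$

where no closure is taken. A sequence $(x_n)$ is *Fejér monotone* with respect to $C$ if

$$(\forall c\in C)(\forall n\in\mathbb N)\quad\|x_{n+1}-c\|\le\|x_n-c\|,$$

and *asymptotically regular* if $x_n-x_{n+1}\to0$. We say that $C$ *forces convergence* if every sequence with both properties converges strongly.

In Euclidean space, sets of co-dimension at most one force convergence [4, Theorem 2.8]. The obstruction in co-dimension two is a slow rotation about $C$ [4, Example 2.10]. Most norms, however, admit no rotations.

*Our aim is to find out what becomes of the co-dimension condition when the norm is not Euclidean, and what this means for orbits of nonexpansive mappings.*

Section 2 shows that co-dimension at most one always suffices. It also shows that, among smooth spaces of dimension at least four, only Hilbert spaces have an obstruction for every closed subspace of co-dimension two. Section 3 characterizes the bounded sets that force convergence in $\ell^p$ for $p\notin\mathbb N$: the co-dimension must be measured after passing to the solid hull of $C-C$. Section 4 turns to the question, raised for Hilbert space in [4], of whether $T^nx-T^ny$ converges. In finite-dimensional $\ell^p$ with $p\ne2$, we prove that it does for all averaged $T$ with minimal displacement vector $v\neq0$ exactly when $v$ has at most one zero coordinate. Open problems are collected in Section 5.

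We write $B_X$ for the closed unit ball and $\langle x,a\rangle$ for the value of $a\in X^*$ at $x\in X$.

## 2 Fejér monotonicity in Banach space

The classical condition for strong convergence is $\operatorname{int}C\ne\varnothing$. In Hilbert space it goes back to Raik (see [3, Proposition 5.10]) and, for orbits of nonexpansive mappings, to Moreau [13]. Kirk and Sims [9] treat such orbits in a class of Banach spaces containing the reflexive locally uniformly convex ones. Arakcheev and Bauschke [1, Corollary 4.7] recently obtained a Hilbert space version for the relative interior. We shall need no interior of any kind. For instance, the positive cone of $L^p[0,1]$ has empty relative interior but co-dimension zero.

**Fact 2.1 (Ostrowski).** (See [4, Lemma 2.6].) *If $(x_n)$ lies in a compact metric space and $d(x_n,x_{n+1})\to0$, then its set of cluster points is connected.*

**Lemma 2.2.** *Let $K\subseteq X$ be bounded, closed and convex, with $0\in K$.*

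1. *If $\operatorname{codim}K=0$, then $K-K$ is a neighbourhood of $0$.*
2. *If $\operatorname{codim}K<\infty$, $a_n\rightharpoonup0$ in $X^*$, and $a_n\to0$ uniformly on $K$, then $\|a_n\|\to0$.*

*Proof.* 1: The set $K-K$ is weakly compact, convex and symmetric, and its multiples cover $X$. Apply Baire's theorem.

2: Let $F$ be a finite-dimensional complement of $\operatorname{span}K$. Then $a_n\to0$ uniformly on $K+B_F$, to which item 1 applies. ∎

Translating a point of $C$ to the origin and intersecting with $B_X$ does not change the co-dimension. Up to and including Theorem 2.6, we therefore assume without loss of generality that $C$ is bounded and $0\in C$.

In Hilbert space, the squared Fejér inequality is affine in $c$. The next result is our substitute for this.

**Proposition 2.3.** *Let $(x_n)$ be Fejér monotone with respect to $C$, and set $L:=\lim\|x_n\|$. Then there is a sequence $(a_n)$ in $B_{X^*}$ such that, for all $n$,*

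$$\langle x_n,a_n\rangle\ge L\quad\text{and}\quad(\forall c\in C)\ \ \langle x_n-c,a_n\rangle\ge\langle x_{n+1}-c,a_{n+1}\rangle.\tag{1}$$

*Proof.* For each $a\in B_{X^*}$, Fejér monotonicity gives

$$\min_{c\in C}\max_{b\in B_{X^*}}\big(\langle x_n-c,b\rangle-\langle x_{n+1}-c,a\rangle\big)\ge0.$$

The bracket is affine and weakly continuous in each variable, and both sets are convex and weakly compact. By the minimax theorem, a single $b\in B_{X^*}$ makes the bracket nonnegative for all $c\in C$.

Given $N$, choose $a_N\in B_{X^*}$ with $\langle x_N,a_N\rangle=\|x_N\|$, and obtain $a_{N-1},\dots,a_0$ in this way. Taking $c=0$ shows that $\langle x_n,a_n\rangle\ge\|x_N\|\ge L$. Thus (1) can be satisfied for all $n<N$. These conditions define nested nonempty closed subsets of $(B_{X^*})^{\mathbb N}$, which is compact in the product of the weak topologies. Their intersection is nonempty. ∎

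**Proposition 2.4.** *If $\operatorname{codim}C<\infty$, then every sequence that is Fejér monotone with respect to $C$ is relatively compact.*

*Proof.* Subsequences are again Fejér monotone. It is therefore enough to show that $x_n\rightharpoonup x$ implies $x_n\to x$.

Take $L$ and $(a_n)$ from Proposition 2.3, and pass to a subsequence along which $a_n\rightharpoonup a$. Since $L\le\langle x_n,a_n\rangle\le\|x_n\|\to L$, the functions $c\mapsto\langle x_n-c,a_n\rangle$ decrease to $c\mapsto L-\langle c,a\rangle$. All of them, including the limit, are weakly continuous on the weakly compact set $C$. By Dini's theorem, $a_n\to a$ uniformly on $C$. Lemma 2.2 yields $\|a_n-a\|\to0$. Hence

$$L\ge\|x\|\ge\langle x,a\rangle=\lim\langle x_n,a_n\rangle=L,$$

and the Kadec–Klee property applies. ∎

Call $w$ and $w'$ *equidistant from $C$* if $\|w-c\|=\|w'-c\|$ for all $c\in C$. Any two strong cluster points of a Fejér monotone sequence have this property.

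**Lemma 2.5.** *Let $w\ne w'$ be equidistant from $C$.*

1. *$w'-w\notin\operatorname{span}C$.*
2. *If $\mathbb Rw+\operatorname{span}C=X$, then $\|w'-w\|>r$ for some $r>0$ depending only on $w$ and $C$.*

*Proof.* Set $\tau:=w'-w$. By strict convexity, $t\mapsto\|z+t\tau\|$ has a unique minimizer $m(z)$ and is strictly monotone on either side of it. We have

$$m(\lambda z)=\lambda m(z),\qquad m(z+\tau)=m(z)-1,\qquad(\forall c\in C)\ \ 0<m(w-c)<1.$$

1: Otherwise $c$ and $c+s\tau$ lie in $C$ for some $c$ and some $s>0$. Then $\phi(t):=\|w-c+t\tau\|$ satisfies $\phi(0)=\phi(1)$ and $\phi(-s)=\phi(1-s)$, so its minimizer lies strictly between $0$ and $1-s$. This gives the contradiction $\phi(-s)>\phi(0)=\phi(1)>\phi(1-s)$.

2: The set $K:=[0,1]\cdot(w-C)$ is convex and weakly compact, and it spans $X$. By Lemma 2.2, $rB_X\subseteq K-K$ for some $r>0$. If $\|\tau\|\le r$, then $\lambda(w-c)=\mu(w-c')+\tau$ with $\lambda,\mu\in[0,1]$ and $c,c'\in C$. But then

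$$0\le\lambda m(w-c)=\mu m(w-c')-1<0.\qquad∎$$

**Theorem 2.6 (co-dimension one always suffices).** *Let $(x_n)$ be Fejér monotone with respect to $C$. Suppose that $\operatorname{codim}C=0$, or that $\operatorname{codim}C=1$ and $(x_n)$ is asymptotically regular. Then $(x_n)$ converges strongly.*

*Proof.* By Proposition 2.4, it suffices to show that the set $S$ of strong cluster points is a singleton. Suppose that $w\ne w'$ lie in $S$. By Lemma 2.5, one of them, say $w$, lies outside $\operatorname{span}C$. This is impossible in co-dimension zero. In co-dimension one, the same lemma shows that $w$ is isolated in $S$, contradicting Fact 2.1. ∎

We next show that the obstruction in co-dimension two characterizes Hilbert space. We use Kakutani's theorem [8]: a normed space of dimension at least three is an inner product space if each two-dimensional subspace is the range of a linear projection of norm one.

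**Theorem 2.7.** *Suppose that $X$ is smooth and $\dim X\ge4$. Then $X$ is a Hilbert space if and only if no closed linear subspace of co-dimension two forces convergence.*

*Proof.* Let $Y$ be such a subspace. If $X$ is a Hilbert space, take an orthonormal basis $e,e'$ of $Y^\perp$ and $x_n:=\cos(\sqrt n)e+\sin(\sqrt n)e'$.

Conversely, suppose that $Y$ does not force convergence. Proposition 2.4 and Fact 2.1 give an infinite set $S$ of points that are pairwise equidistant from $Y$. As $S$ lies in a sphere, it does not lie in a line. So $\operatorname{span}(S-S)$ contains a two-dimensional subspace $G$.

For $y\in Y\smallsetminus\{0\}$ and $w,w'\in S$, we have $\|y+sw\|=\|y+sw'\|$ for all real $s$. Differentiating at $s=0$ shows that the norming functional of $y$ vanishes on $G$. Hence $\|y+g\|\ge\|y\|$ for all $g\in G$. Thus $X=Y\oplus G$, and the projection onto $Y$ has norm one.

Now let $W\subset V\subseteq X^*$ be subspaces of dimensions two and four. Let $P$ be a norm-one projection of $X$ onto the annihilator of $W$. Then $P^*$ has kernel $W$, so it leaves $V$ invariant. The adjoint of $P^*|_V$ is a norm-one projection of $V^*$ onto the annihilator of $W$ in $V^*$, which is an arbitrary two-dimensional subspace. By Kakutani's theorem, $V^*$ is Euclidean, and so is $V$. Hence $X^*$ satisfies the parallelogram law. ∎

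**Example 2.8.** Strict convexity cannot be omitted from Theorem 2.6. In $\mathbb R^2$ with the maximum norm, the points $x_n=(3,\sin\sqrt n)$ are pairwise equidistant from $[-1,1]^2$.

## 3 Fejér monotonicity in $\ell^p$

In this section,

$$\boxed{X=\ell^p(I),\quad I\text{ is finite or countable},\quad1<p<\infty,\quad\tfrac1p+\tfrac1q=1.}$$

Absolute values, products, powers and inequalities of vectors are understood coordinatewise. We use the standard identity

$$e_n\rightharpoonup0\quad\Longrightarrow\quad\|x+e_n\|^p-\|e_n\|^p\to\|x\|^p,\tag{2}$$

which follows by approximating $x$ with finitely supported vectors. Define the set of *frozen coordinates* of $C$ and the closed convex *solid hull* of $C-C$ by

$$Z(C):=\{i\in I\mid c(i)\text{ is the same for all }c\in C\},$$

$$\widehat C:=\overline{\operatorname{conv}}\,\{x\in X\mid|x|\le|c-c'|\text{ for some }c,c'\in C\}.$$

Elements of $\widehat C$ vanish on $Z(C)$, so $|Z(C)|\le\operatorname{codim}\widehat C$.

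The first lemma is a local version, for atomic measures, of the Plotkin–Rudin equimeasurability theorem (see [15]). Its second part uses a moment argument that goes back to M. Riesz [14].

**Lemma 3.1.** *Let $\nu$ be a purely atomic finite signed measure on $\mathbb R$ with $\int|t|^p\,d|\nu|<\infty$. Suppose that $\Phi(s):=\int|t-s|^p\,d\nu(t)$ is constant on a nonempty open interval $U$.*

1. *If $p\notin2\mathbb N$, then $|\nu|(U)=0$.*
2. *If $p\notin\mathbb N$, then $\nu=0$.*

*Proof.* 1: Fix an integer $m>p$ and set $\psi(r):=\sum_{j=0}^m(-1)^j\binom mj|r-j|^p$. This function is continuous and, being an $m$th difference, is $O(|r|^{p-m})$ at infinity. Exactly one summand fails to be $C^\infty$ near $0$, so $\psi(r_0)\ne0$ for some $r_0$. For $t_0\in U$ and small $h>0$,

$$0=h^{-p}\sum_{j=0}^m(-1)^j\binom mj\Phi\big(t_0+(j-r_0)h\big)=\int\psi\Big(r_0+\frac{t-t_0}h\Big)\,d\nu(t).$$

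As $h\downarrow0$, dominated convergence gives $\psi(r_0)\nu(\{t_0\})=0$.

2: After a translation, $0\in U$. By item 1, $\nu$ is carried by $\{|t|\ge\rho\}$ for some $\rho>0$. For $|s|<\rho$,

$$\Phi(s)=\sum_{j\ge0}\binom pj(-s)^j\int t^{-j}|t|^p\,d\nu(t).$$

No binomial coefficient vanishes, so the integrals vanish for $j\ge1$. By the Weierstrass theorem, $\int g(1/t)|t|^p\,d\nu(t)=0$ for every continuous $g$ on $[-1/\rho,1/\rho]$ with $g(0)=0$. Hence $\nu=0$. ∎

**Proposition 3.2.** *Let $(x_n)$ be asymptotically regular, let $u\in X$, and suppose that $\lim\|x_n-su\|$ exists in $\mathbb R$ for all $s$ in a nonempty open interval $U$. Assume that $p\notin\mathbb N$, or that $p\notin2\mathbb N$ and $U=\mathbb R$. Then $(x_n(i))$ converges whenever $u(i)\ne0$.*

*Proof.* The sequence is bounded. For each weak cluster point $w$, set

$$\mu_w:=\sum_{u(i)\ne0}|u(i)|^p\,\delta_{w(i)/u(i)}.$$

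This measure has finite mass and finite $p$th moment. By (2), the difference

$$\lim_n\|x_n-su\|^p-\int|t-s|^p\,d\mu_w(t)$$

does not depend on $s\in U$. Applying Lemma 3.1 to $\mu_w-\mu_{w'}$ shows that all the $\mu_w$ equal one measure $\mu$.

If $u(i)\neq0$, every cluster point of $(x_n(i)/u(i))$ is therefore an atom of $\mu$. The set of these cluster points is countable, and it is connected by Fact 2.1. So it is a singleton. ∎

For strong convergence we need an asymptotic, one-sided relative of Lamperti's criterion for disjointness [10].

**Lemma 3.3.** *Let $p\ne2$, and let $(e_n)$ and $(d_n)$ be bounded sequences in $X$ such that*

$$(\forall s\in[0,1])\quad\|e_n-sd_n\|^p-\|e_n\|^p-s^p\|d_n\|^p\to0.$$

*Then $\langle|d_n|,|e_n|^{p-1}\rangle\to0$.*

*Proof.* On $\Gamma:=\{(\alpha,\beta)\mid|\alpha|^p+|\beta|^p=1\}$, define positive measures $\mu_n$ by $\int g\,d\mu_n=\sum_ig(e_n(i),d_n(i))$ for continuous, positively $p$-homogeneous $g$. Their masses are bounded. It suffices to show that each weak* cluster point $\mu$ is carried by $\{\alpha\beta=0\}$.

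By hypothesis, $\int(|\alpha-s\beta|^p-|\alpha|^p)\,d\mu=s^p\int|\beta|^p\,d\mu$ for $s\in[0,1]$. Differentiating at $0$ gives $\int\operatorname{sgn}(\alpha)|\alpha|^{p-1}\beta\,d\mu=0$. Hence the nonnegative function

$$R_s:=|\alpha-s\beta|^p-|\alpha|^p+ps\operatorname{sgn}(\alpha)|\alpha|^{p-1}\beta$$

satisfies $\int R_s\,d\mu=s^p\int|\beta|^p\,d\mu$.

If $p>2$, divide by $s^2$ and let $s\downarrow0$. Fatou's lemma gives $\int|\alpha|^{p-2}\beta^2\,d\mu=0$.

If $p<2$, the derivative of $|\cdot|^p$ is $(p-1)$-Hölder, so $s^{-p}R_s$ is uniformly bounded on $\Gamma$. It tends to $0$ where $\alpha\ne0$ and equals $|\beta|^p$ where $\alpha=0$. Dominated convergence gives $\int_{\{\alpha\ne0\}}|\beta|^p\,d\mu=0$. ∎

**Proposition 3.4.** *Suppose that $p\ne2$, that $C$ is bounded, and that $\operatorname{codim}\widehat C<\infty$. Then every sequence that is Fejér monotone with respect to $C$ is relatively compact.*

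*Proof.* After translating and passing to a subsequence, we have $0\in C$ and $x_n=w+e_n$, where $e_n\rightharpoonup0$ and $\|e_n\|^p\to\gamma$. We must show that $\gamma=0$. Set $a_n:=|e_n|^{p-1}$, which tends weakly to $0$ in $\ell^q(I)$, and

$$g_n(c):=\|x_n-c\|^p-\|w-c\|^p.$$

Each $g_n$ is weakly continuous on $C$. Indeed, by Hölder's inequality, the coordinates outside a finite set $F$ contribute $O(\|e_n1_{I\smallsetminus F}\|)$, uniformly in $c\in C$. By (2) and Fejér monotonicity, $g_n$ decreases to $\gamma$ on $C$. By Dini's theorem, the convergence is uniform.

We claim that $\sup_{c\in C}\langle|c|,a_n\rangle\to0$. Otherwise, along a subsequence, there are $c_n\in C$ with $\langle|c_n|,a_n\rangle\ge\delta>0$ and $c_n=c+d_n$, where $c\in C$ and $d_n\rightharpoonup0$. For $s\in[0,1]$, the point $c+sd_n$ lies in $C$, and (2) gives

$$\|e_n-sd_n\|^p-s^p\|d_n\|^p=g_n(c+sd_n)+o(1)\to\gamma.$$

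Lemma 3.3 yields $\langle|d_n|,a_n\rangle\to0$. Since also $\langle|c|,a_n\rangle\to0$, this is a contradiction.

Thus $a_n\to0$ uniformly on $\widehat C$. By Lemma 2.2, $\gamma=\lim\|a_n\|_q^q=0$. ∎

We can now state the exact counterpart of the co-dimension condition.

**Theorem 3.5 (the exact condition in $\ell^p$).** *Suppose that $p\notin\mathbb N$ and that $C$ is bounded.*

1. *$C$ forces convergence if and only if $\operatorname{codim}\widehat C\le1$.*
2. *All asymptotically regular sequences that are Fejér monotone with respect to $C$ converge weakly if and only if $\operatorname{codim}\widehat C\le1$ or $Z(C)=\varnothing$.*

*Proof.* Assume that $0\in C$.

*Sufficiency.* Let $(x_n)$ be asymptotically regular and Fejér monotone. If $i\notin Z(C)$, choose $u\in C$ with $u(i)\ne0$. Proposition 3.2, with $U=\left]0,1\right[$, shows that $(x_n(i))$ converges. This gives weak convergence when $Z(C)=\varnothing$.

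If $\operatorname{codim}\widehat C\le1$, then $(x_n)$ is relatively compact by Proposition 3.4. Its cluster points have the same norm and agree outside $Z(C)$, which has at most one element. So there are at most two cluster points, and by Fact 2.1 there is only one.

*Necessity.* Suppose that $\operatorname{codim}\widehat C\ge2$, and set $\lambda_n:=\sin^2\sqrt n$. The support function of $\widehat C$ is

$$\sigma(a)=\sup_{c,c'\in C}\langle|c-c'|,|a|\rangle.$$

*Case 1: There are a finite set $F\subseteq I$ and $r>0$ such that $\sigma(a)\ge r\|a\|_q$ for all finitely supported $a$ vanishing on $F$.*

Since $\sigma$ is monotone in $|a|$, we get $\sigma(a)\ge r\|a1_{I\smallsetminus F}\|_q$ for all $a$. By separation, $\widehat C$ contains every $x\in rB_X$ that vanishes on $F$. It also contains a nonzero multiple of the $i$th unit vector for each $i\notin Z(C)$. Hence $|Z(C)|=\operatorname{codim}\widehat C\ge2$. If $e,e'$ are the unit vectors of two frozen coordinates, then the points

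$$x_n:=\lambda_n^{1/p}e+(1-\lambda_n)^{1/p}e'\tag{3}$$

are pairwise equidistant from $C$. They form an asymptotically regular sequence with no weak limit.

*Case 2: No such $F$ and $r$ exist.*

Set $\Delta(x,c):=\|x-c\|^p-\|x\|^p-\|c\|^p$, and note that $\Delta(\cdot,c)$ is additive on disjointly supported vectors. By homogeneity and compactness, for every $\varepsilon>0$ there is $K_\varepsilon$ such that, for all real $\alpha,\beta$,

$$\big||\alpha-\beta|^p-|\alpha|^p-|\beta|^p\big|\le\varepsilon(|\alpha|^p+|\beta|^p)+K_\varepsilon|\alpha|^{p-1}|\beta|.$$

If $\|a\|_q=1$, the unit vector $b:=|a|^{q-1}$ therefore satisfies

$$|\Delta(tb,c)|\le\varepsilon(2^p+\|c\|^p)+2^{p-1}K_\varepsilon\sigma(a)\qquad(|t|\le2,\ c\in C).$$

In the present case, $\sigma(a)$ can be made arbitrarily small with $a$ finitely supported outside any given finite set. We can thus choose unit vectors $b_0,b_1,\dots$ with disjoint finite supports such that

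$$|\Delta(tb_k,c)|\le2^{-(k+1)^2-3}\qquad(|t|\le2,\ c\in C).$$

If $Z(C)\ne\varnothing$, let $e$ be the unit vector of a frozen coordinate, and choose all $b_k$ to vanish there. If $Z(C)=\varnothing$, put $e:=0$ and redefine $\lambda_n:=0$. Set

$$x_n:=\lambda_n^{1/p}e+(1-\lambda_n+2^{-n})^{1/p}\sum_{k\ge0}\big(1-|\sqrt n-k|\big)_+^{1/p}\,b_k.$$

This sequence is asymptotically regular, and $\|x_n\|^p=1+2^{-n}$. At most two indices $k$ occur in the sum, and both satisfy $(k+1)^2>n$. Hence $|\Delta(x_n,c)|\le2^{-n-2}$, and

$$\|x_n-c\|^p-\|x_{n+1}-c\|^p\ge2^{-n-1}-2^{-n-2}-2^{-n-3}>0.$$

So $(x_n)$ is Fejér monotone. If $Z(C)\ne\varnothing$, it has no weak limit. Otherwise $x_n\rightharpoonup0$ while $\|x_n\|\to1$. ∎

**Corollary 3.6.** *Suppose that $I$ is finite and $p\notin\mathbb N$. Then $C$, bounded or not, forces convergence if and only if it has at most one frozen coordinate.*

*Proof.* Assume that $0\in C$. For sufficiency, apply Theorem 3.5 to $C\cap B_X$, whose solid hull has co-dimension $|Z(C)|$. For necessity, use (3). ∎

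The following examples show how small $C$ may be, and why integer exponents are excluded.

**Example 3.7.** Let $p\notin\mathbb N$. If $I$ is finite, every nondegenerate segment parallel to $\mathbf 1=(1,\dots,1)$ forces convergence. In $\ell^p(\mathbb N)$, the set

$$C=\{x\in B_X\mid(\forall k)\ x(2k)=x(2k+1)\}$$

has infinite co-dimension, yet it forces convergence because $\widehat C$ has nonempty interior.

**Example 3.8.** Let $p\ge2$ be an integer, let $|I|=p+1$, and let $C$ be the segment from $0$ to $\mathbf 1$. Then $\operatorname{codim}\widehat C=0$. For $|\theta|\le\theta_0$ with $\theta_0>0$ small, the polynomial $\theta+\prod_{j=2}^{p+2}(t-j)$ has $p+1$ simple real roots, all greater than $1$. Let $w_\theta$ list them in increasing order.

By Newton's identities, their power sums of order at most $p$ do not depend on $\theta$. Neither, then, does $\|w_\theta-s\mathbf 1\|^p=\sum_i(w_\theta(i)-s)^p$ for $s\in[0,1]$. The sequence $x_n:=w_{\theta_0\sin\sqrt n}$ shows that $C$ does not force convergence.

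## 4 Asymptotic behaviour of averaged mappings

For the rest of the paper,

$$\boxed{X\text{ is uniformly convex and uniformly smooth, and }T\colon X\to X\text{ is averaged.}}$$

That is, $T=(1-\lambda)\operatorname{Id}+\lambda R$ with $R$ nonexpansive and $0<\lambda<1$.

**Fact 4.1.** (See [2, Corollary 2.3] and [6].) *The set $\overline{\operatorname{ran}}(\operatorname{Id}-T)$ has a unique element $v$ of least norm, the minimal displacement vector, and $T^nx-T^{n+1}x\to v$ for every $x\in X$.*

Our first application extends [4, Theorem 3.11] beyond Euclidean space.

**Theorem 4.2.** *If $\operatorname{Fix}(v+T)$ is nonempty and has co-dimension at most one, then $(T^nx-T^ny)$ converges strongly for all $x,y\in X$.*

*Proof.* The set $C:=\operatorname{Fix}(v+T)$ is closed, and it is convex because $X$ is strictly convex. For $c\in C$ we have $\|T^nc-T^{n+1}c\|\le\|v\|$, so $T^nc=c-nv$ by Fact 4.1. Hence $(T^nx+nv)$ is Fejér monotone with respect to $C$. It is asymptotically regular by Fact 4.1, so it converges by Theorem 2.6. The same holds for $y$. ∎

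In $\ell^p$ we can dispense with $\operatorname{Fix}(v+T)$ altogether. Call $(y_n)$ an *almost-orbit* if $\sup_{k\ge n}\|T^{k-n}y_n-y_k\|\to0$. This notion and the first two items below are standard (see [5], [12]).

**Lemma 4.3.** *Let $(y_n)$ and $(y_n')$ be almost-orbits.*

1. *$(\|y_n-y_n'\|)$ converges.*
2. *$((1-s)y_n+sy_n')$ is an almost-orbit for $0<s<1$.*
3. *$(T^nx+sv)$ is an almost-orbit for all $x\in X$ and $s\in\mathbb R$.*

*Proof.* Here $o(1)$ refers to $n\to\infty$, uniformly in $k\ge n$.

1: We have $\|y_k-y_k'\|\le\|y_n-y_n'\|+o(1)$, so a finite limit $L$ exists.

2: Set $m_n:=(1-s)y_n+sy_n'$ and $\zeta:=T^{k-n}m_n$. The vectors $(\zeta-y_k)/s$ and $(y_k'-\zeta)/(1-s)$ have norm at most $L+o(1)$. Their convex combination $y_k'-y_k$ has norm $L+o(1)$. By uniform convexity, their difference $(\zeta-m_k)/(s(1-s))$ is $o(1)$.

3: For $s\in\mathbb Z$, Fact 4.1 gives $T^nx+sv-T^{n-s}x\to0$. For other $s$, use item 2. ∎

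Thus $\|T^nx-T^ny-sv\|$ converges for every real $s$. For even $p$ this is not enough, as Example 3.8 indicates. The missing information comes from the dual space. On $\ell^p(I)$, let $Jx:=\operatorname{sgn}(x)|x|^{p-1}$. This is the derivative of $f:=\frac1p\|\cdot\|^p$, and it is uniformly continuous on bounded sets. The next proof uses supporting functionals in the spirit of Figiel's theorem on isometric embeddings [7].

**Lemma 4.4.** *Suppose that $X=\ell^p(I)$, and set $z_n:=T^nx-T^ny$. For all real numbers $\lambda_1,\dots,\lambda_N$ and $s_1,\dots,s_N$, the following limit exists:*

$$\lim_n\Big\|\sum_{j=1}^N\lambda_jJ(z_n+s_jv)\Big\|_q.$$

*Proof.* Set $m_n:=\frac12(T^nx+T^ny)$, $u_n^j:=\frac12(z_n+s_jv)$, and $\phi_n:=\sum_j\lambda_jJu_n^j$. By homogeneity, it suffices to show that $(\|\phi_n\|_q)$ converges. By Lemma 4.3, $(m_n)$ and $(m_n\pm u_n^j)$ are almost-orbits, and $(\|u_n^j\|)$ converges.

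Let $k\ge n$ and $0<t\le1$. Choose $h\in B_X$ with $\langle h,\phi_n\rangle=\|\phi_n\|_q$, and set

$$h':=\big(T^{k-n}(m_n+th)-T^{k-n}m_n\big)/t\in B_X.$$

Comparing the images of $m_n+th$ and $m_n\mp u_n^j$ under $T^{k-n}$ gives

$$\|u_k^j\pm th'\|\le\|u_n^j\pm th\|+\varepsilon_n,$$

where $\varepsilon_n\to0$ does not depend on $j,k,t,h$. Now $f$ is convex and Lipschitz on bounded sets, and $J$ is uniformly continuous there. Therefore

$$\begin{aligned}\pm t\langle h',Ju_k^j\rangle&\le f(u_k^j\pm th')-f(u_k^j)\\&\le f(u_n^j\pm th)-f(u_n^j)+\delta_n\\&\le\pm t\langle h,Ju_n^j\rangle+t\omega(t)+\delta_n.\end{aligned}$$

Here $\delta_n\to0$ depends only on $n$, while $\omega(t)$ depends only on $t$ and tends to $0$ as $t\downarrow0$. Using both signs and summing over $j$, we obtain

$$\|\phi_n\|_q\le\|\phi_k\|_q+\Big(\omega(t)+\frac{\delta_n}t\Big)\sum_j|\lambda_j|.$$

Letting $k\to\infty$, then $n\to\infty$, and then $t\downarrow0$ yields $\limsup\|\phi_n\|_q\le\liminf\|\phi_n\|_q$. ∎

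Lemmens and van Gaans [11] proved that bounded orbits of nonexpansive mappings on finite-dimensional $\ell^p$, $p\ne2$, approach periodic orbits. The next result is a rigidity statement for unbounded orbits, valid in any dimension.

**Theorem 4.5 (convergence on the support of $v$).** *Suppose that $X=\ell^p(I)$ with $p\ne2$, and let $x,y\in X$. Then $((T^nx-T^ny)(i))$ converges whenever $v(i)\ne0$. In particular, if $v$ has no zero coordinate, then $(T^nx-T^ny)$ converges weakly.*

*Proof.* The sequence $z_n:=T^nx-T^ny$ is bounded, and it is asymptotically regular by Fact 4.1. If $p\notin2\mathbb N$, combine Lemma 4.3 with Proposition 3.2 for $u=v$ and $U=\mathbb R$.

Now let $p\ge4$ be even. Then $J(z_n+sv)=(z_n+sv)^{p-1}$ is a polynomial in $s$ with coefficients in $\ell^q(I)$. Its two leading coefficients are $v^{p-1}$ and $(p-1)v^{p-2}z_n$. By interpolation, both are linear combinations of its values at $s=0,\dots,p-1$, with weights independent of $n$. Lemma 4.4 shows that

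$$\lim_n\|v^{p-2}z_n-sv^{p-1}\|_q\quad\text{exists for every }s\in\mathbb R.$$

By Hölder's inequality, $(v^{p-2}z_n)$ is asymptotically regular in $\ell^q(I)$. Since $1<q<2$, Proposition 3.2 applies in $\ell^q(I)$ with $u=v^{p-1}$. ∎

Two zero coordinates are enough to allow divergence. The construction uses the familiar device of turning a vector by many nearby projections.

**Example 4.6.** Let $v\in\ell^p(I)\smallsetminus\{0\}$ have at least two zero coordinates. Then there is an averaged $T$ with minimal displacement vector $v$ for which some sequence $(T^nx-T^ny)$ has no weak limit.

*Proof.* By rescaling, assume that $\|v\|=1$, and set $e:=-v$. Write $X=X_1\oplus_pE$, where $E$ is the plane of two zero coordinates of $v$.

*The projections.* For unit vectors $w,w'\in E$,

$$0\le1-\langle w,Jw'\rangle\le\langle w'-w,Jw'-Jw\rangle.$$

The unit circle of $E$ has finite length, and $J$ is uniformly continuous on it. Going around it repeatedly with ever finer steps, we obtain unit vectors $(w_k)_{k\ge0}$ that equal each of $w_0$ and $-w_0$ infinitely often and satisfy $\sum_{k\ge1}(1-\langle w_{k-1},Jw_k\rangle)\le\frac18$. The norm-one projections $P_k:=\langle\cdot,Jw_k\rangle w_k$ then satisfy

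$$\sum_{k\ge1}\|P_kw_{k-1}-w_k\|\le\tfrac18.\tag{4}$$

*The time scales.* Set

$$\alpha(t):=\frac{6^{-p}}{1+t^2},\qquad\varphi(t):=t+2+\int_t^\infty\frac{ds}{1+s^2},\qquad t_0:=0,\qquad t_{n+1}:=\frac{t_n+\varphi(t_n)}2.$$

Then $n\le t_n\le2n$ and $t_{n+1}-t_n\to1$. We choose integers $0=n_0<n_1<\cdots$ recursively. On $[t_{n_{k-1}},t_{n_k}]$, put

$$\varepsilon(t):=\min\Big\{\int_{t_{n_{k-1}}}^t\alpha,\ \int_t^{t_{n_k}}\alpha\Big\},\qquad A_t:=(1-\alpha(t))\big((1-\varepsilon(t))\operatorname{Id}+\varepsilon(t)P_k\big).$$

As $n_k\to\infty$ with $n_{k-1}$ fixed, $\varepsilon$ increases to a function asymptotic to $6^{-p}/t$. We may thus take $n_k$ so large that

$$\pi_k:=\prod_{n_{k-1}\le n<n_k}\big(1-\tfrac12\varepsilon(t_n)\big)\le2^{-k-4}.$$

For $t\le0$, put $A_t:=(1-\alpha(t))\operatorname{Id}$.

*The mapping.* The path $t\mapsto A_t$ is continuous and piecewise $C^1$. Since $0\le\varepsilon\le1$ and $|\alpha'|,|\varepsilon'|\le\alpha$, we have $\|A_t\|\le1-\alpha(t)$ and $\|A_t'\|\le3\alpha(t)$. Also $\varphi'=1-6^p\alpha\in[0,1]$. For $z\in[-1,1]^2$ and $(\tau,\zeta)\in\mathbb R\times E$, convexity gives

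$$\begin{aligned}|\varphi'\tau|^p+\|A_t\zeta+\tau A_t'z\|^p&\le(1-6^p\alpha)|\tau|^p+\big((1-\alpha)\|\zeta\|+6\alpha|\tau|\big)^p\\&\le|\tau|^p+\|\zeta\|^p.\end{aligned}$$

Integrating along segments shows that $(t,z)\mapsto(\varphi(t),A_tz)$ is nonexpansive on $\mathbb R\times[-1,1]^2$. Let $\Pi$ truncate each coordinate of $E$ to $[-1,1]$. Then

$$R(x_1,z):=(\varphi(t)e,\ A_t\Pi z),\qquad\text{where }t:=\langle x_1,Je\rangle,$$

is nonexpansive on $X$. Set $T:=\frac12(\operatorname{Id}+R)$.

*The orbits.* We have $T^n(0,0)=(t_ne,0)$, so the minimal displacement vector is $-e=v$. Moreover $T^n(0,w_0)=(t_ne,z_n)$, where $z_{n+1}=\frac12(\operatorname{Id}+A_{t_n})z_n$ and $\|z_n\|\le1$.

For $n_{k-1}\le n<n_k$, the operator $\frac12(\operatorname{Id}+A_{t_n})$ is within $\frac12\alpha(t_n)$ of $\operatorname{Id}-\frac12\varepsilon(t_n)(\operatorname{Id}-P_k)$. The product of the latter operators is $P_k+\pi_k(\operatorname{Id}-P_k)$. All these operators have norm at most one, so the errors add. With (4), we get

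$$\|z_{n_k}-w_k\|\le\tfrac12\sum_{n\ge0}\alpha(t_n)+2\sum_{j\ge1}\pi_j+\tfrac18\le\tfrac14+\tfrac18+\tfrac18=\tfrac12.$$

Hence $(z_n)$ diverges in the plane $E$. ∎

**Corollary 4.7.** *Suppose that $X=\ell^p(I)$ with $I$ finite and $p\ne2$, and let $v\in X\smallsetminus\{0\}$. The following are equivalent:*

1. *For every averaged $T$ with minimal displacement vector $v$ and all $x,y\in X$, the sequence $(T^nx-T^ny)$ converges.*
2. *The vector $v$ has at most one zero coordinate.*

*Proof.* 1⇒2 is Example 4.6. For 2⇒1, Theorem 4.5 handles all coordinates but at most one. Since $(\|T^nx-T^ny\|)$ converges, so does the absolute value of the remaining coordinate. That coordinate therefore has at most two cluster points, and Fact 2.1 finishes the proof. ∎

## 5 Open problems

The results above leave the following questions unanswered.

**P1:** Which bounded sets force convergence in $\ell^p$ when $p\ge3$ is an integer?

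**P2:** Does Theorem 2.7 hold in dimension three, or without smoothness?

**P3:** In Theorem 4.5, with $I$ infinite and $v$ of full support, must the convergence be strong?

**P4:** For $p\ne2$, can the mapping in Example 4.6 be chosen with $\operatorname{Fix}(v+T)\ne\varnothing$?
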